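# Sharp projection dimensions for private fine-tuning with a quadratic exponential mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential mechanism becomes practical for private fine-tuning when the loss is replaced by a quadratic model on a ball and the update is confined to a random subspace. Tran et al. bounded the utility lost by this restriction. Their bound applies only when the tolerated loss is at least a fraction $1-1/(2\kappa)$ of the unconstrained optimum, where $\kappa$ is the condition number. We determine the required dimension for every tolerance, spectrum and radius. Let $K$ be the first dimension at which a growing random subspace meets the tolerance. For every real $\eta$, we show that $\eta^{-1}\log\mathbb E e^{\eta K}$ is within $4$ of an explicit spectral quantity. This locates the mean of $K$ to within $5/2$, identifies the width and Gaussian shape of the transition, and gives nearly matching necessary and sufficient dimensions for arbitrarily small failure probabilities.

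## 1. Introduction

Pretrained models are often adapted to small collections of sensitive records, and the adapted parameters can reveal those records. Differential privacy (DP) [2] limits this leakage. It is usually enforced by perturbing gradients throughout training [3]. The exponential mechanism [4] instead releases one sample from a distribution that favors parameters of high utility.

Tran et al. [1] made this sampling tractable with ExpM-Quad. Their utility is a concave quadratic, with linear part $-g$ and Hessian $-H$, on a ball of radius $R$ in $\mathbb R^p$. For large models they restrict it to a uniformly random subspace of dimension $\tilde p$. Their main accuracy result [1, Proposition 3] states that the restriction lowers the optimal utility by at most $\tau$, with probability at least $1-\gamma$, if

$$
\tilde p\ \ge\ \max\Big\{2\kappa p\Big(1-\frac{2\tau}{g^\top H^{-1}g}\Big),\ 32\log\frac1\gamma\Big\}. \tag{1}
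$$

Here $\kappa$ is the condition number of $H$. Since $\tilde p\le p$, this condition never certifies more than a fraction $1/(2\kappa)$ of the unconstrained optimum. Its proof also evaluates both optima without the ball, although the sensitivity bound depends on that ball.

Conic geometry gives more information. A random subspace meets a convex cone with a sharp transition at its statistical codimension [5], [6]. Central limit theorems [7], [8], log-concavity [9] and extremal results [10] are known for the underlying intrinsic volumes. These general results leave the location and the true width of the transition to be computed for each cone. Larsen et al. [11] brought this viewpoint to subspace training and estimated the threshold approximately for a quadratic well. Cheng et al. [12] developed a spectral predictor for the unconstrained quadratic problem, which they propose for the constrained problem when the subspace solution stays inside the ball.

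A second line of work shows that sketching acts like ridge regularization. It approximates the expected unconstrained gap under stable-rank conditions [13], [14] and gives asymptotic equivalents [15]. The ridge effective dimension $\operatorname{tr}H(H+tI)^{-1}$, to which our threshold reduces when $R=\infty$, comes from that literature.

In this paper we compute the whole cumulant generating function of the required dimension, with the ball in place and with an error of at most four dimensions. To our knowledge, no such formula was available even without the ball. The key step is to enclose the relevant cone between two cones with symmetric cross-sections, whose Gaussian integrals reduce to determinants. Our contributions are as follows.

- We define an explicit function $d_\tau(\eta)$ and prove that it is within an absolute constant of the normalized cumulant generating function (Theorem 1).
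- We show that $\tilde p\ge d_\tau+\sigma_\tau\sqrt{2\log(1/\gamma)}+5\log(1/\gamma)+\frac32$ suffices, for explicit $d_\tau$ and $\sigma_\tau$. These are the true center and asymptotic width of the transition, and $\sigma_\tau$ can stay bounded when the general bounds of [5], [6] give a width of order $\sqrt p$. We also give a converse for every $\gamma<1/e$ (Theorem 2).
- We replace (1) by a weaker requirement that covers every tolerance and has the optimal leading dependence on $\kappa$. We then bound the error of the private sample (Corollaries 1 and 2).

Section 2 fixes the setting, and Section 3 introduces the effective dimension. Section 4 contains the geometric lemmas, and Section 5 the main results. Section 6 gives examples, and Section 7 concludes.

## 2. The exponential mechanism on a random subspace

Fix a dataset and pretrained parameters $\theta^*\in\mathbb R^p$, with $p\ge2$. Let $g\ne0$ be the gradient of the loss at $\theta^*$. Let $H\neq0$ be the regularized Gauss–Newton matrix, denoted $H_\lambda$ in [1], with eigenvalues $h_1\ge\dots\ge h_p\ge0$. The utility of an update $v=\theta-\theta^*$ is

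$$
U(v)=-g^\top v-\tfrac12v^\top Hv .
$$

Let $A$ be uniform among $p\times\tilde p$ matrices with orthonormal columns. ExpM-Quad returns $\theta^*+A\xi$, where $\xi$ has density proportional to

$$
\exp\Big(\frac{\varepsilon\,U(A\xi)}{2\overline{\Delta U}}\Big)\mathbf 1\{|\xi|\le R\}. \tag{2}
$$

Here $\overline{\Delta U}$ bounds the change of $U$ on the ball between adjacent datasets. The mechanism is $\varepsilon$-DP when $R$, $\tilde p$ and $\overline{\Delta U}$ are chosen independently of the data [1], [4].

We study the gap between

$$
U_{\rm opt}=\max_{|v|\le R}U(v)\qquad\text{and}\qquad U_{A,\rm opt}=\max_{|\xi|\le R}U(A\xi).
$$

If $h_p>0$, we also allow $R=\infty$, with $R^{-2}=0$. The gap never exceeds $U_{\rm opt}$, so we assume $0<\tau<U_{\rm opt}$. Put

$$
u=U_{\rm opt}-\tau,\qquad S_\tau=\{v:|v|\le R,\ U(v)\ge u\}.
$$

The set $S_\tau$ is compact and convex, and it does not contain $0$. Let $r\le R$ be the norm of a maximizer of $U$ on the ball.

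Let $E_k$ be the span of the first $k$ columns of a uniformly random orthogonal matrix. For a set $S$, let $K(S)$ be the least $k$ such that $E_k$ contains a nonzero point of $S$. With $K_\tau=K(S_\tau)$, we have

$$
\mathbb P(U_{\rm opt}-U_{A,\rm opt}\le\tau)=\mathbb P(K_\tau\le\tilde p). \tag{3}
$$

For a bounded random variable $X$, write $\Psi_\eta(X)=\eta^{-1}\log\mathbb Ee^{\eta X}$ and $\Psi_0(X)=\mathbb EX$. If $X\le Y$, then $\Psi_\eta(X)\le\Psi_\eta(Y)$ for every real $\eta$.

## 3. An effective dimension for fine-tuning

For $t>0$, set $v_t=-(H+tI)^{-1}g$ and

$$
\phi(t)=g^\top(H+tI)^{-1}g=\max_{v\in\mathbb R^p}\{2U(v)-t|v|^2\}\ \ge\ 2U_{\rm opt}-tr^2. \tag{4}
$$

The maximum is attained at $v_t$, and $\phi'(t)=-|v_t|^2$. The function $\phi$ decreases strictly to $0$ and exceeds $2u$ for small $t$. Hence there is a unique $t_0>0$ with $\phi(t_0)=2u$. For $t\ge t_0$, define

$$
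s(t)=\frac{2u-\phi(t)}{R^2},\qquad q_j(t)=\frac{h_j+s(t)}{h_j+t},\qquad a_j(t)=\frac{q_j(t)}{1-q_j(t)}=\frac{h_j+s(t)}{t-s(t)} .
$$

By (4),

$$
0\le 2u-\phi(t)\le tr^2-2\tau, \tag{5}
$$

so $0\le s(t)<t$ and $0\le q_j(t)<1$.

**Definition 1.** For $\eta\ne0$, let

$$
d_\tau(\eta)=\max_{t\ge t_0}\ \frac1{2\eta}\sum_{j=1}^p\log\big(1+(e^{2\eta}-1)q_j(t)\big).
$$

The *effective dimension* $d_\tau$ and the *transition width* $\sigma_\tau>0$ are given by

$$
d_\tau=d_\tau(0)=\max_{t\ge t_0}\sum_{j=1}^pq_j(t),\qquad \sigma_\tau^2=2\sum_{j=1}^pq_j(t_*)\big(1-q_j(t_*)\big),
$$

where $t_*$ is any point attaining $d_\tau$.

Equivalently, $d_\tau(\eta)=\max_{t\ge t_0}\sum_j\chi_\eta(a_j(t))$, where

$$
\chi_\eta(a)=\frac1{2\eta}\log\frac{1+e^{2\eta}a}{1+a},\qquad \chi_0(a)=\frac a{1+a}.
$$

Each $\chi_\eta$ maps $[0,\infty)$ into $[0,1)$. Its derivative is a positive multiple of $1/((1+a)(1+e^{2\eta}a))$, so it is strictly increasing and concave. The maxima exist because the sums are continuous, positive at $t_0$, and tend to $0$ as $t\to\infty$. If $R=\infty$, they are attained at $t_0$, and $d_\tau=\operatorname{tr}H(H+t_0I)^{-1}$.

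**Proposition 1.**

(a) With $r_\tau=\min_{v\in S_\tau}|v|$,

$$
\frac{p\,r_\tau^2}{R^2}\ \le\ d_\tau\ \le\ \sum_{j=1}^p\max\Big\{\frac{r^2}{R^2},\ \frac{h_j}{h_j+2\tau/r^2}\Big\}.
$$

(b) Suppose $h_p>0$. Let $f=1-\tau/U_{\rm opt}$ and $\bar\kappa=\operatorname{tr}H/(ph_p)\le\kappa$. Then

$$
d_\tau\le\bar d:=\frac{p\,\bar\kappa f}{1-f+\bar\kappa f}<p .
$$

*Proof.* (a) The function $2U(v_t)=\phi(t)+t|v_t|^2$ exceeds $2u$ at $t_0$ and tends to $0$. Choose $t>t_0$ with $U(v_t)=u$. Then $|v_t|^2/R^2=s(t)/t<1$, so $v_t\in S_\tau$. It follows that $q_j(t)\ge s(t)/t\ge r_\tau^2/R^2$.

For the upper bound, put $t_1=2\tau/r^2$. By (5), every $t\ge t_0$ satisfies $t\ge t_1$ and

$$
q_j(t)\le\frac{h_j+(t-t_1)r^2/R^2}{(h_j+t_1)+(t-t_1)} .
$$

The right side is a weighted average of the two numbers in the maximum.

(b) Fix $t\ge t_0$ and write $s=s(t)$. Since $q_p(t)$ is the smallest of the $q_j(t)$, we have $\phi(t)\ge q_p(t)\phi(s)$. Formula (4) also holds at $0$ when $h_p>0$. Therefore

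$$
2u\ge\phi(t)+sr^2\ge q_p(t)\big(\phi(s)+sr^2\big)\ge2q_p(t)U_{\rm opt}.
$$

Thus $q_p(t)\le f$, and $a_j(t)\le(h_j/h_p)a_p(t)\le(h_j/h_p)f/(1-f)$. Jensen's inequality for $\chi_0$ gives the claim. ∎

## 4. Hitting a cone with a random subspace

Let $C\subset\mathbb R^p$ be a closed convex cone that is not a subspace. Write $\Pi$ and $\Pi^\circ$ for the metric projections onto $C$ and its polar $C^\circ$. Its conic intrinsic volumes $V_0,\dots,V_p$ form a probability distribution. Let $W$ be a random variable with $\mathbb P(W=j)=V_{p-j}$.

The Crofton formula [5, Eq. (5.10)] states that

$$
\mathbb P(K(C)\le k)=2\sum_{i\ge0}\mathbb P(W=k-1-2i),\qquad 0\le k\le p.
$$

The case $k=p$ shows that both parities of $W$ have probability $1/2$, so the formula extends to $k=p+1$. Taking differences gives $2\,\mathbb P(W=j)=\mathbb P(K(C)\in\{j,j+1\})$. Hence

$$
W\overset{d}{=}K(C)-B,\qquad B\text{ uniform on }\{0,1\}\text{ and independent of }K(C). \tag{6}
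$$

We also use the Steiner formula [6, Proposition 4.6], applied to $C^\circ$. For $x>0$, it states that

$$
\mathbb Ex^W=(2\pi)^{-p/2}\int_{\mathbb R^p} e^{-G(y)/2}\,dy,\qquad G(y)=|\Pi y|^2+x^{-2}|\Pi^\circ y|^2. \tag{7}
$$

### 4.1 Cones with symmetric cross-sections

Given $b^0,b^1\in[0,\infty)^{p-1}$, let $b^\omega=(1-\omega)b^0+\omega b^1$ for $\omega\in[0,1]$, and consider

$$
C=\Big\{(y_0,y)\in[0,\infty)\times\mathbb R^{p-1}:\ \sum_jb^i_jy_j^2\le y_0^2\ \text{ for } i=0,1\Big\}. \tag{8}
$$

Set $c_\eta=5/2$ for $\eta\ge0$ and $c_\eta=4$ for $\eta<0$.

**Lemma 1.** For the cone (8) and every real $\eta$,

$$
\min_{\omega\in[0,1]}\sum_j\chi_\eta(b_j^\omega)\ \le\ \Psi_\eta(K(C))\ \le\ \max_{\omega\in[0,1]}\sum_j\chi_\eta(b_j^\omega)+c_\eta .
$$

*Proof.* By continuity, assume $\eta\ne0$. Put $x=e^\eta$, $w=x^2$ and $\beta=b^1-b^0$.

*Step 1: a change of variables.* Let $\Omega$ be the set of vectors in $\mathbb R^{p-1}$ with no zero coordinate. Suppose first that $\beta\ne0$. For $\xi\in\Omega$, define

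$$
\psi(\omega,\xi)=\sum_j\frac{\beta_j\xi_j^2}{(1+b_j^\omega)(1+wb_j^\omega)},\qquad \mu_j=\frac{\beta_j^2\xi_j^2}{(1+b_j^\omega)^2(1+wb_j^\omega)^2}.
$$

Then $-\partial_\omega\psi=\sum_j\mu_j(1+w+2wb_j^\omega)>0$. Consequently, exactly one $\omega=\omega(\xi)\in[0,1]$ satisfies $(\omega'-\omega)\psi(\omega,\xi)\le0$ for all $\omega'\in[0,1]$. With this $\omega$, set

$$
z_j=\ell_j\xi_j,\qquad \ell_j=\Big(\frac{1+wb_j^\omega}{1+b_j^\omega}\Big)^{1/2}=x^{\chi_\eta(b_j^\omega)} .
$$

In terms of $z$, the condition on $\omega$ reads

$$
(\omega'-\omega)\sum_j\frac{\beta_jz_j^2}{(1+wb_j^\omega)^2}\le0\qquad\text{for all }\omega'\in[0,1]. \tag{9}
$$

For fixed $z\in\Omega$, this sum is also strictly decreasing in $\omega$. So each $z\in\Omega$ determines a unique $\omega$, and $\xi\mapsto z$ is a bijection of $\Omega$.

The map is smooth away from the quadrics $\psi(0,\cdot)=0$ and $\psi(1,\cdot)=0$. These are null sets, and so are their images, because the map agrees with a linear map on each. Elsewhere, the matrix determinant lemma shows that the Jacobian is $J\prod_j\ell_j$, where

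$$
J=1+\sum_j\xi_j\,(\partial_\omega\log\ell_j)\,\partial_{\xi_j}\omega,\qquad \partial_\omega\log\ell_j=\frac{(w-1)\beta_j}{2(1+b_j^\omega)(1+wb_j^\omega)} .
$$

Where $\omega\in\{0,1\}$, it is locally constant and $J=1$. Where $0<\omega<1$, implicit differentiation of $\psi=0$ gives

$$
J=1+(w-1)\frac{\sum_j\mu_j}{\sum_j\mu_j(1+w+2wb_j^\omega)} .
$$

In both cases $J$ lies between $1$ and $2w/(1+w)$. If $\beta=0$, we use the same map with $\omega=0$. Then (9) holds and $J=1$.

*Step 2: integration along the axis.* Fix $\xi$ and the corresponding $z$ and $\omega$. Write $b=b^\omega$, $\zeta_j=z_j/(1+wb_j)$ and $m=(\sum_jb_j\zeta_j^2)^{1/2}$. Define

$$
y^+=(m,\zeta),\qquad y^-=w\big(-m,(b_j\zeta_j)_j\big).
$$

By (9), $\sum_jb_j^{\omega'}\zeta_j^2\le m^2$ for all $\omega'$, so $y^+\in C$. Every $(y_0,y)\in C$ satisfies $\sum_jb_jy_j^2\le y_0^2$, so Cauchy–Schwarz gives $y^-\in C^\circ$. The two vectors are orthogonal. By Moreau's decomposition, they are the two projections of $\bar y=y^++y^-=(\bar y_0,z)$. Hence

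$$
G(\bar y)=\sum_j(1+b_j)(1+wb_j)\zeta_j^2=|\xi|^2,
$$

and $\nabla G(\bar y)=2(y^++y^-/w)$ has first coordinate zero.

The functions $|\Pi y|^2$ and $|\Pi^\circ y|^2$ are convex and sum to $|y|^2$. Thus $G-\min(1,w^{-1})|\cdot|^2$ and $\max(1,w^{-1})|\cdot|^2-G$ are convex. It follows that $G(y_0,z)-|\xi|^2$ lies between $(y_0-\bar y_0)^2$ and $(y_0-\bar y_0)^2/w$. Therefore

$$
(2\pi)^{-1/2}\int_{\mathbb R} e^{-G(y_0,z)/2}\,dy_0=Q(\xi)\,e^{-|\xi|^2/2},
$$

with $Q(\xi)$ between $1$ and $x$.

*Step 3: conclusion.* Let $\xi$ be standard Gaussian. Equations (6) and (7) give

$$
\mathbb Ex^{K(C)}=\mathbb E\Big[\frac{2x}{1+x}\,Q(\xi)\,J(\xi)\,x^{\sum_j\chi_\eta(b_j^{\omega(\xi)})}\Big].
$$

For $x>1$, the base-$x$ logarithms of the first three factors lie in $[0,\frac12]$, $[0,1]$ and $[0,1]$. For $x<1$, they lie in $[0,1]$, $[0,1]$ and $[0,2]$. The claim follows. ∎

### 4.2 Comparison with the utility level set

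The cone generated by $S_\tau$ need not have the form (8). The next lemma compares it with two cones that do, each in its own orthonormal coordinates.

**Lemma 2.**

(a) For each $t\ge t_0$, there is a cone $C$ of the form (8) with $K(C)\le K_\tau$, $b^0=b^1$, and $b_j^0\ge a_{j+1}(t)$ for $j<p$.

(b) Let $t$ attain $d_\tau(\eta)$. There are a cone $C$ of the form (8) with $K_\tau\le K(C)$ and vectors $\hat b^\omega\in[0,\infty)^p$ such that, for all $\omega\in[0,1]$, we have $b_j^\omega\le\hat b_j^\omega$ for $j<p$ and

$$
\sum_{j=1}^p\chi_\eta'(a_j(t))\big(\hat b_j^\omega-a_j(t)\big)\le0. \tag{10}
$$

*Proof.* We omit the argument $t$ from $s$, $\phi$ and $a_j$.

(a) Let $M=H+sI-gg^\top/\phi$. If $v\in S_\tau$, then $v^\top Hv+2g^\top v\le-2u$ and $s|v|^2\le2u-\phi$. Hence

$$
v^\top Mv\le-\phi-2g^\top v-\frac{(g^\top v)^2}\phi=-\frac{(g^\top v+\phi)^2}{\phi}\le0 .
$$

By interlacing, the $p-1$ largest eigenvalues of $M$ satisfy $m_j\ge h_{j+1}+s\ge0$. Since $g^\top v_t=-\phi$, we have $Mv_t=-(t-s)v_t$, which identifies the last eigenvalue. In an eigenbasis of $M$, take $b_j^0=b_j^1=m_j/(t-s)$. Then $S_\tau\subset C\cup(-C)$, so $K(C)\le K_\tau$.

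(b) Put

$$
\rho=|v_t|^2/R^2,\qquad \alpha=2U(v_t)-2u=t|v_t|^2-(2u-\phi).
$$

Since $s'=\rho$, differentiation in $t$ gives

$$
a_j'=\frac{\rho-(1-\rho)a_j}{t-s}=\frac{\rho t-s-(1-\rho)h_j}{(t-s)^2}. \tag{11}
$$

By maximality, $F':=\sum_j\chi_\eta'(a_j)a_j'\le0$, with equality if $t>t_0$. If $\rho\ge1$, every $a_j'$ would be positive, so $\rho<1$.

Next, $\alpha>0$. For $t=t_0$, this holds because $\alpha=t|v_t|^2$. For $t>t_0$, the equality $F'=0$, together with (11) and $H\ne0$, forces $\rho t-s>0$. Then $R<\infty$ and $\alpha=R^2(\rho t-s)>0$.

Because $\nabla U(v_t)=tv_t$, every $y\perp v_t$ satisfies

$$
U(v_t+y)=u+\tfrac12(\alpha-y^\top Hy),\qquad |v_t+y|^2=|v_t|^2+|y|^2. \tag{12}
$$

Take $v_t/|v_t|$ as the axis, and diagonalize the compression of $H$ to $v_t^\perp$. Its eigenvalues, in decreasing order, satisfy $\tilde h_j\le h_j$. Define $C$ by

$$
b_j^0=\frac{|v_t|^2\,\tilde h_j}{\alpha},\qquad b_j^1=\frac\rho{1-\rho}.
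$$

Either $\rho>0$ or $h_p>0$, so every nonzero point of $C$ has $y_0>0$. After scaling to $y_0=|v_t|$, the point lies in $S_\tau$ by (12). Thus $K_\tau\le K(C)$.

For $1\le j\le p$, define $\hat b_j^\omega$ in the same way as $b_j^\omega$, with $h_j$ in place of $\tilde h_j$. Let

$$
\omega_*=1-\frac{\alpha}{(t-s)|v_t|^2}<1 .
$$

If $t=t_0$, then $s=0$ and $\omega_*=0$. Otherwise $\omega_*=s(1-\rho)/(\rho(t-s))$. In both cases $\hat b_j^{\omega_*}=a_j$. By (11),

$$
\hat b_j^\omega-a_j=\frac{\omega-\omega_*}{1-\omega_*}\Big(\frac{\rho}{1-\rho}-a_j\Big)=\frac{(\omega-\omega_*)(t-s)}{(1-\omega_*)(1-\rho)}\,a_j' .
$$

The sum in (10) is therefore a positive multiple of $(\omega-\omega_*)F'$. This is nonpositive, since either $F'=0$, or $\omega_*=0$ and $F'\le0$. ∎

## 5. Accuracy analysis

### 5.1 The law of the required dimension

**Theorem 1.** For all $g,H,R,\tau$ as in Section 2 and every real $\eta$,

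$$
d_\tau(\eta)-1\ \le\ \Psi_\eta(K_\tau)\ \le\ d_\tau(\eta)+c_\eta ,
$$

where $c_\eta=5/2$ for $\eta\ge0$ and $c_\eta=4$ for $\eta<0$. In particular, $d_\tau-1\le\mathbb EK_\tau\le d_\tau+\frac52$.

*Proof.* Let $t$ attain $d_\tau(\eta)$. Lemmas 1 and 2(a) give

$$
\Psi_\eta(K_\tau)\ge\sum_{j=2}^p\chi_\eta(a_j(t))\ge d_\tau(\eta)-1 .
$$

For the cone of Lemma 2(b), monotonicity, concavity and (10) give

$$
\sum_{j<p}\chi_\eta(b_j^\omega)\le\sum_{j\le p}\chi_\eta(\hat b_j^\omega)\le\sum_{j\le p}\chi_\eta(a_j(t))=d_\tau(\eta)
$$

for all $\omega$. Lemma 1 then gives the upper bound. ∎

Some additive constant is unavoidable, because $K_\tau\ge1$ while $d_\tau$ can be arbitrarily small.

### 5.2 Necessary and sufficient dimensions

The maximizing $t$ in Definition 1 varies with $\eta$. The following lemma shows that $t_*$ alone governs small values of $\eta$.

**Lemma 3.** For $0<\eta\le1/5$,

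$$
d_\tau-1+\frac{\sigma_\tau^2\eta}{2}e^{-2\eta}\ \le\ \Psi_\eta(K_\tau)\ \le\ d_\tau+\frac52+\frac{\sigma_\tau^2\eta}{2(1-3\eta)} .
$$

For $0<\eta<1$,

$$
\Psi_{-\eta}(K_\tau)\ge d_\tau-1-\frac{\sigma_\tau^2\eta}{2(1-\eta)} .
$$

*Proof.* Let $q=a/(1+a)$. The second derivative of $y\mapsto\log(1+(e^y-1)q)$ lies between $q(1-q)e^{-|y|}$ and $q(1-q)e^{|y|}$. Integrating twice gives, for $|\eta|<1$,

$$
q(1-q)\,\eta^2e^{-2|\eta|}\ \le\ \eta\big(\chi_\eta(a)-q\big)\ \le\ q(1-q)\frac{\eta^2}{1-|\eta|}. \tag{13}
$$

Both lower bounds follow from Theorem 1 and (13), using $t_*$ as a candidate in Definition 1.

For the upper bound, take the cone of Lemma 2(b) for $\chi_0$ and $t_*$. Fix $\omega$, and write

$$
q_j=q_j(t_*),\quad \hat q_j=\chi_0(\hat b_j^\omega),\quad \delta_j=\hat q_j-q_j,\quad \Gamma=-\sum_j\delta_j,\quad \Sigma=\sum_j\hat q_j(1-\hat q_j).
$$

The $j$th term of (10) equals $\delta_j+\delta_j^2/(1-\hat q_j)$. Hence

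$$
\sum_j\delta_j^2\le\sum_j\frac{\delta_j^2}{1-\hat q_j}\le\Gamma .
$$

For $\vartheta>0$, we have $-2\hat q_j\delta_j\le\vartheta\hat q_j^2(1-\hat q_j)+\delta_j^2/(\vartheta(1-\hat q_j))$. Therefore

$$
\Sigma-\frac{\sigma_\tau^2}2=\sum_j\big(\delta_j+\delta_j^2-2\hat q_j\delta_j\big)\le-2\sum_j\hat q_j\delta_j\le\vartheta\Sigma+\frac\Gamma\vartheta ,
$$

which rearranges to $\vartheta(1-\vartheta)\Sigma\le\vartheta\sigma_\tau^2/2+\Gamma$.

Choose $\vartheta=\eta/(1-3\eta)$. For $\eta\le1/5$, this satisfies $\vartheta(1-\vartheta)\ge\eta/(1-\eta)$. By (13),

$$
\sum_j\chi_\eta(\hat b_j^\omega)\le d_\tau-\Gamma+\frac{\eta}{1-\eta}\Sigma\le d_\tau+\frac{\vartheta\sigma_\tau^2}2 .
$$

This holds for every $\omega$, so Lemma 1 completes the proof. ∎

Let $\tilde p_{\min}$ be the least $\tilde p$ for which $U_{\rm opt}-U_{A,\rm opt}\le\tau$ with probability at least $1-\gamma$. Define

$$
\hat p_\tau(L)=\inf_{\eta>0}\Big\{d_\tau(\eta)+\frac L\eta\Big\}.
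$$

**Theorem 2.** Let $0<\gamma<1$ and $L=\log(1/\gamma)$.

(a) The event $U_{\rm opt}-U_{A,\rm opt}\le\tau$ has probability at least $1-\gamma$ if

$$
\tilde p\ \ge\ d_\tau+\sigma_\tau\sqrt{2L}+5L+\tfrac32. \tag{14}
$$

It has probability at most $\gamma$ if $\tilde p\le d_\tau-\sigma_\tau\sqrt{2L}-L-1$.

(b) Let $\Phi$ be the standard normal distribution function. Along any sequence of problems with $\sigma_\tau\to\infty$,

$$
\max_{1\le\tilde p\le p}\Big|\mathbb P(U_{\rm opt}-U_{A,\rm opt}\le\tau)-\Phi\Big(\frac{\tilde p-d_\tau}{\sigma_\tau}\Big)\Big|\to0 .
$$

Thus $\tilde p_{\min}=d_\tau+\sigma_\tau\Phi^{-1}(1-\gamma)+o(\sigma_\tau)$ for fixed $\gamma$.

(c) For every $\gamma<1/e$,

$$
\hat p_\tau(L-1-\log L)-3\ \le\ \tilde p_{\min}\ \le\ \hat p_\tau(L)+\tfrac52 .
$$

*Proof.* (a) Suppose that $\Psi_\eta(X)\le\sigma^2\eta/(2(1-c\eta))$ for $0<\eta<1/c$. Markov's inequality at $\eta=(c+\sigma/\sqrt{2L})^{-1}$ gives

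$$
\mathbb P\big(X\ge\sigma\sqrt{2L}+cL\big)\le e^{-L}. \tag{15}
$$

By Lemma 3, this applies to $K_\tau-d_\tau-\frac52$ with $c=5$, and to $d_\tau-1-K_\tau$ with $c=1$. Both claims follow from (3), since failure means $K_\tau\ge\tilde p+1$.

(b) Let $X=(K_\tau-d_\tau)/\sigma_\tau$. For $y>0$, Lemma 3 with $\eta=y/\sigma_\tau$ gives

$$
\mathbb Ee^{yX}\to e^{y^2/2},\qquad \limsup\mathbb Ee^{-yX}\le e^{y^2/2}.
$$

The sequence is therefore tight, and $e^{yX}$ is uniformly integrable for each real $y$. Every subsequential limit has an entire moment generating function that equals $e^{y^2/2}$ on $(0,\infty)$, so it is standard normal. The distribution functions converge uniformly because $\Phi$ is continuous.

(c) By minimality, $\mathbb P(K_\tau\ge\tilde p_{\min})>\gamma$. Hence $\tilde p_{\min}\le\Psi_\eta(K_\tau)+L/\eta$ for all $\eta>0$, and Theorem 1 gives the upper bound.

The lower bound uses the known principle that Chernoff bounds are nearly tight for log-concave laws; compare [16]. Let $W$ belong to the cone generated by $S_\tau$, and put $T(j)=\mathbb P(W\ge j)$. Fu and Wang [9, Theorem 1.1] proved that $V_j^2\ge V_{j-1}V_{j+1}$ for every closed convex cone. For a polyhedral cone, the positive $V_j$ occupy an interval, so the tails also satisfy $T(j)^2\ge T(j-1)T(j+1)$. This inequality passes to all closed convex cones by polyhedral approximation [6, Section 2].

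Set $k=\tilde p_{\min}+1$. By (6) and Theorem 1,

$$
T(k)\le e^{-L},\qquad d_\tau(\eta)\le\Psi_\eta(W)+2 .
$$

If $T(k)=0$, then $d_\tau(\eta)\le k+1$ for all $\eta$, and letting $\eta\to\infty$ proves the claim.

Otherwise, let $\beta=\log T(k-1)-\log T(k)$. Concavity of $\log T$ gives $T(j)\le e^{-L-\beta(j-k)}$ for all integers $j$. Since $T(0)=1$, we have $\beta>0$. Thus $\beta(W-k)+L$ is stochastically dominated by a standard exponential variable. Taking $\eta=(1-1/L)\beta$, we obtain $\mathbb Ee^{\eta(W-k)}\le Le^{1-L}$. Consequently,

$$
d_\tau(\eta)+\frac{L-1-\log L}{\eta}\le k+2=\tilde p_{\min}+3 . \qquad∎
$$

The result of [9] is used only for the lower bound in (c).

No other data-independent law of $A$ avoids these lower bounds in the worst case. Rotating $(g,H)$ leaves Definition 1 unchanged. For any such law, the success probability averaged over a uniform rotation equals (3), so it is at most (3) for some rotation.

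### 5.3 Consequences for ExpM-Quad

**Corollary 1.** Suppose $h_p>0$, and let $\bar d$ be as in Proposition 1. For every radius $R$, we have $U_{\rm opt}-U_{A,\rm opt}\le\tau$ with probability at least $1-\gamma$ whenever

$$
\tilde p\ \ge\ \bar d+2\sqrt{\bar dL}+5L+\tfrac32. \tag{16}
$$

For $\gamma\le1/2$, condition (1) implies (16).

*Proof.* Since $\sigma_\tau^2\le2d_\tau\le2\bar d$, condition (16) implies (14).

Now assume (1). Since $2U_{\rm opt}\le g^\top H^{-1}g$, we have $\bar d\le\kappa pf\le\tilde p/2$. Also $L\le\tilde p/32$ and $\tilde p\ge32\log2>16$. The right side of (16) is therefore at most $\frac{29}{32}\tilde p+\frac32\le\tilde p$. ∎

The quantities in Definition 1 depend on the private data, so $\tilde p$ should be chosen from public upper bounds. Suppose the model has $m$ outputs, each per-record Gauss–Newton matrix has norm at most $\overline H$, and the regularization is $\lambda>0$. Each such matrix has rank at most $m$, so

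$$
\bar\kappa\le1+\frac{m\overline H}{p\lambda}.
$$

For a chosen fraction $f$, this makes (16) a data-independent rule. The bound tends to $1$ as $p$ grows with the other quantities fixed, whereas $\kappa$ can equal $1+\overline H/\lambda$.

**Corollary 2.** If $R<\infty$ and (14) holds, then with probability at least $1-2\gamma$ the sample $\xi$ from (2) satisfies

$$
U_{\rm opt}-U(A\xi)\le\tau+\frac{4\tilde p\,\overline{\Delta U}}{\varepsilon}.
$$

*Proof.* We use a standard scaling argument for Gibbs measures; compare [17]. Fix $A$ and a restricted maximizer $\xi_0$. Put

$$
Y(\xi)=\frac{\varepsilon\,(U_{A,\rm opt}-U(A\xi))}{2\overline{\Delta U}}.
$$

For $0<\eta<1$, the map $\xi\mapsto\xi'=\xi_0+(1-\eta)(\xi-\xi_0)$ sends the ball into itself. Convexity gives $Y(\xi')\le(1-\eta)Y(\xi)$, and changing variables yields $\mathbb Ee^{\eta Y}\le(1-\eta)^{-\tilde p}$.

Hence (15) applies to $Y-\tilde p$, with $\sigma^2=\tilde p$ and $c=1$. Since $L\le\tilde p/5$, we have $Y\le\tilde p+\sqrt{2\tilde pL}+L\le2\tilde p$ with probability at least $1-\gamma$. Combine this with Theorem 2(a). ∎

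## 6. Examples

### 6.1 An active radius

Let $H=hI$ and $|g|=1$. With $y=1/(h+t)\in(0,2u]$, every $q_j$ equals $y(h+(2u-y)/R^2)$. Maximizing gives

$$
\frac{d_\tau}p=\begin{cases}(u/R+hR/2)^2,&hR^2\le2u,\\ 2hu,&hR^2\ge2u.\end{cases}
$$

Direct optimization confirms that the gap is at most $\tau$ exactly when $|A^\top g|^2\ge d_\tau/p$. Ignoring the ball would predict a threshold of $2phu$ for the same target $u$. That prediction tends to $0$ with $h$, while the true threshold remains at least $pu^2/R^2$.

### 6.2 The worst case for a given condition number

Let $H=\operatorname{diag}(\kappa,\dots,\kappa,1)$, let $g$ be the last coordinate vector, and let $R=\infty$. Then $t_0=(1-f)/f$ and

$$
d_\tau=f+(p-1)\frac{\kappa f}{1-f+\kappa f}.
$$

Together with Proposition 1(b), this shows that the largest threshold for given $p$, $\kappa$ and $f$ is $p\kappa f/(1-f+\kappa f)$, up to one dimension. The corresponding term in (1) is $2p\kappa f$.

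### 6.3 A decaying spectrum

Let $h_j=j^{-2}$ and $r\le1$. Proposition 1(a) and an integral comparison give

$$
d_\tau\le\frac p{R^2}+\frac{\pi}{\sqrt{8\tau}}.
$$

For $R=\infty$, the required dimension is thus bounded independently of $p$. In the same setting $\kappa=p^2$, and (1) can hold only for $f\le1/(2p^2)$.

### 6.4 A transition of bounded width

Let $p=2n$ and $R=\infty$. Suppose $H$ has $n$ eigenvalues equal to $n$ and $n$ eigenvalues equal to $1/n$. Choose $\tau$ so that $t_0=1$. Then

$$
d_\tau=n,\qquad \sigma_\tau=\frac{2n}{n+1}<2 .
$$

By Theorem 2(a), the success probability rises from $\gamma$ to $1-\gamma$ within $O(1+\log(1/\gamma))$ dimensions of $p/2$. Bounds that use only $p$ and the statistical dimension give a window of order $\sqrt p$.

## 7. Conclusions

We determined how many random directions ExpM-Quad needs to retain a prescribed utility. A one-dimensional maximization gives the normalized cumulant generating function of this number up to an absolute constant, for every spectrum and radius. The threshold, the transition width and the dependence on the failure probability follow from this formula. Proposition 1(a) also shows a cost of the sampling ball: a threshold much smaller than $p$ requires a radius much larger than the shortest acceptable update.

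Three questions remain. First, our results concern the quadratic utility, and transferring them to a nonlinear loss requires control of the approximation error on the ball. Second, a private estimate of $d_\tau$ could give a smaller dimension than public bounds allow. Third, we do not know whether sparse or structured projections obey the same law.
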